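# The next eigenvalues of small-noise diffusions: true and symmetrized spectra for gradient-like drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the generator Δ + βB·∇ on a compact manifold with its symmetrization as β → ∞. Deuschel and Mazza treated the exponentially small eigenvalues, assuming that the drift of the reversed process converges uniformly. They conjectured that this assumption holds in general, and asked about the next eigenvalues. In dimension at least two, under the Freidlin–Wentzell finiteness condition and for a nonconstant quasipotential, we show that the assumption fails after a generic small perturbation of B. For gradient-like B with hyperbolic zeros, the next eigenvalues of the generator grow linearly in β, with explicit slopes. Under further conditions on the zeros and their connections, those of the symmetrized generator converge to the Dirichlet spectrum of a weighted Laplacian on the flat pieces of the quasipotential.

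## 1. Introduction

The Dirichlet form approach to annealing controls a nonsymmetric process through its symmetrized generator, and one would like to know how much is lost in this step. Let M be a closed connected Riemannian manifold of dimension N, let B be a smooth vector field, and set

$$L_\beta f=\Delta f+\beta\langle B,\nabla f\rangle. \tag{1.1}$$

Let π = p dx be the invariant distribution. The π-adjoint of $L_\beta$ has the form (1.1) with drift $B^*_\beta=-B+2\beta^{-1}\nabla\log p$. The symmetrized generator is

$$\tilde L_\beta f=\Delta f+\langle\nabla\log p,\nabla f\rangle .$$

Write $\lambda_k(\beta)$ and $\tilde\lambda_k(\beta)$, k ≥ 1, for the eigenvalues of $-L_\beta$ and $-\tilde L_\beta$, ordered by real part and counted with algebraic multiplicity.

Deuschel and Mazza (1994) proved that the true and symmetrized eigenvalues of Freidlin–Wentzell chains have the same exponential rates. They carried this over to the gap of (1.1) under Assumption A below and a hypothesis, their (6.1.7), which requires that

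$$B^*_\beta \text{ converges uniformly as }\beta\to\infty. \tag{1.2}$$

They conjectured that this hypothesis is automatic, and asked for the asymptotics of the eigenvalues beyond the exponentially small ones. We take up both questions.

The conjecture is generically false. If N ≥ 2, Assumption A holds and the quasipotential $W=-\lim\beta^{-1}\log p$ is not constant, then a generic small perturbation of B in a suitable ball destroys both the C¹ regularity of W and (1.2). This is Theorem 3.2.

For the second question, let B be gradient-like with hyperbolic zeros, n of which are sinks. Theorem 4.2 gives

$$\operatorname{Re}\lambda_{n+k}(\beta)\sim r_{n+k}\,\beta,\qquad k\ge1, \tag{1.3}$$

where the $r_{n+k}>0$ depend only on the linearizations at the zeros.

The symmetrized spectrum behaves differently. The *plateau* of an unstable zero o is the relative interior of the part of its unstable manifold where W = W(o). Our main result, Theorem 5.1.3, assumes that W drops along every orbit joining two zeros, and that the unstable zeros are regular in the sense of Definition 5.1.1. It states that

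$$\tilde\lambda_{n+k}(\beta)\to\mu_k,\qquad k\ge 1. \tag{1.4}$$

Here the $\mu_k$ are the Dirichlet eigenvalues of the plateaus, weighted by an explicit flow-invariant measure. They are finite and positive as soon as one plateau is nonempty. The two spectra then differ by a factor of exact order β. For n = 1 this is a statement about the spectral gaps themselves.

Plateaus are typical near the symmetric case. For N ≥ 2, an arbitrarily small generic perturbation of a generic gradient field creates one, and every $\tilde\lambda_k$ then stays bounded (Theorem 6.2). We do not prove (1.4) for periodic orbits, or for unstable zeros whose weakest eigenvalue is complex or stable.

For gradient fields, (1.3) is the harmonic approximation of Simon (1983); see also Dang and Rivière (2021). Nonselfadjoint versions go back to Hérau, Sjöstrand and Stolk (2005), and Dyatlov and Zworski (2015) treat Anosov flows. Our proof of (1.3) uses a trace formula derived formally by Gaspard (2002). Le Peutrec and Michel (2020) obtain sharp asymptotics for the small eigenvalues when p is a known Gibbs density with a Morse potential, a case without plateaus. When p is unknown, even bounding $\tilde\lambda_2$ is delicate; see Monmarché (2023). We know of no earlier result of the type (1.4).

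Graham and Tél (1984, 1985) argued on physical grounds that W is typically not differentiable. On the circle, its corners and flat pieces are described by Faggionato and Gabrielli (2012). Our condition on the eigenvalues at a saddle is the one separating the two exit regimes of Maier and Stein (1997).

The obstacle to (1.4) is that $\tilde L_\beta$ sees the prefactor of p, which large deviations do not give. We use instead an invariant cone for the derivative process of the reversed diffusion. It shows that the prefactor is almost monotone in one direction, and this determines its limit.

The paper is organized as follows. Section 2 collects facts about W, and Section 3 disproves (1.2). Sections 4 and 5 treat the true and the symmetrized spectrum. Section 6 gives examples, and the Appendix proves an a priori estimate.

## 2. The quasipotential

**2.1. Preliminaries.** Put ε = 1/β and φ = −ε log p. Constants c and C do not depend on ε. We identify vectors and covectors, and write $\Phi_t$ for the flow of B.

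A curve γ has momentum $\xi=(\dot\gamma-B)/2$ and action $I(\gamma)=\int|\xi|^2dt$. Let V(x,y) be the infimum of I over curves of any duration from x to y. The Hamiltonian is

$$H(x,\xi)=|\xi|^2+\langle B,\xi\rangle .$$

Its flow preserves the zero section. On {H = 0} we have $|\dot\gamma|=|B|$ and $|\xi|\le|B|$.

ASSUMPTION A. There are finitely many classes $K_i$ of the equivalence relation V(x,y) = V(y,x) = 0 such that every ω-limit set of B lies in one of them.

A curve of finite action on a half-line then approaches some $K_i$, because its limit points are mutually equivalent and form a compact invariant set. Let $V_i$ be the minimum of $\sum_{(j\to k)\in g}V(K_j,K_k)$ over spanning trees g directed toward i, and set

$$W(x)=\min_i\,[V_i+V(K_i,x)]-\min_iV_i. \tag{2.1.1}$$

Using only the stable classes gives the same function [Freidlin and Wentzell (1984), Section 6.4].

2.1.2. LEMMA. *For ε ≤ 1, we have |∇φ| ≤ C and Hess φ ≤ C.*

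The proof is in the Appendix. Since εΔp = div(pB), the lemma gives

$$\operatorname{div}(pB)=(\varepsilon^{-1}|\nabla\varphi|^2-\Delta\varphi)\,p\ \ge\ (\varepsilon^{-1}|\nabla\varphi|^2-C)\,p. \tag{2.1.3}$$

Together with Theorem 6.4.3 of Freidlin and Wentzell (1984), it also shows that φ → W uniformly. Hence W is a viscosity solution of H(x,dW) = 0.

A curve is *calibrated* if, on every subinterval, its action equals the increase of W. We use three facts. The first two are standard [Fathi (2008), Cannarsa and Sinestrari (2004)], and the third follows from Lemma 2.1.2.

- **(W1)** W(y) − W(x) ≤ V(x,y). Every point is the endpoint of a calibrated curve on (−∞,0]. Calibrated curves lift to Hamiltonian trajectories in {H = 0}.
- **(W2)** The superdifferential $D^+W(x)$ is the convex hull of the final momenta of the calibrated curves ending at x. At an interior point of a calibrated curve, it reduces to the momentum of that curve.
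- **(W3)** If $x_\varepsilon\to x$ and $\nabla\varphi(x_\varepsilon)\to\xi$, then $\xi\in D^+W(x)$.

Let X* be the reversed diffusion, with generator $\varepsilon\Delta+B^*_\beta\cdot\nabla$. Call an event *negligible* if its probability is at most $e^{-c/\varepsilon}$ for small ε.

2.1.4. LEMMA. *Fix T, δ > 0. Outside a negligible event, uniformly in the starting point, X\* stays on [0,T] within δ of the time reversal of a calibrated curve.*

PROOF. Let Y be the diffusion with generator εΔ − B·∇. The law of X* has density

$$\frac{p(Y_T)}{p(Y_0)}\exp\Big(-\int_0^T\operatorname{div}B(Y_t)\,dt\Big)$$

with respect to that of Y. It therefore satisfies the large deviation upper bound with the good rate function $I(\bar y)+W(y_T)-W(y_0)$, where $\bar y$ is the reversed path. This function vanishes exactly when $\bar y$ is calibrated. □

In particular, when started near an interior point of a calibrated curve, X* follows that curve backward.

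**2.2. Gradient-like fields.** We call B *gradient-like* if its zeros are hyperbolic and some smooth $G_0$ satisfies $\langle B,\nabla G_0\rangle<0$ off the zeros. Let d(x) be the distance from x to the zeros.

At a zero, $\langle B,\nabla G_0\rangle$ is maximal and DB is invertible, so $\nabla G_0=0$ there. Add to $G_0$ small multiples of quadratic Lyapunov functions, cut off near the zeros, and multiply the sum by a small constant. This gives a smooth G with

$$H(x,dG)\le-c\,d(x)^2. \tag{2.2.1}$$

Consequently

$$I(\gamma)\ge G(\gamma_T)-G(\gamma_0)+c\int_0^Td(\gamma_t)^2\,dt. \tag{2.2.2}$$

Thus Assumption A holds, with the zeros as classes. The stable classes are the sinks.

## 3. Nonconvergence of the reversed drift

A *connection* from $K_i$ to $K_j$ is a curve on ℝ that approaches these classes at its two ends and has action $V(K_i,K_j)$. Connections are Hamiltonian trajectories, so their momentum vanishes identically or nowhere. Those of the second kind are injective, since a loop could be removed. Two connections for the same pair are disjoint unless they agree up to a time shift, since otherwise we could form a minimizer with a corner.

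For a compact set E, let 𝒴(E) be the Fréchet space of smooth fields supported in E. The next lemma adapts the generic uniqueness argument of Mañé (1996).

3.1. LEMMA. *Let $B_0$ satisfy Assumption A, and let E be disjoint from its classes $K_i$. For small Y ∈ 𝒴(E), the field B = B₀ + Y satisfies Assumption A with the same classes, and V and W depend continuously on Y. For a residual set of small Y, each pair of classes has at most one connection with nonzero momentum that meets the interior of E.*

PROOF. Each x ∈ E has a neighborhood such that curves of duration at least 1 with both ends in it have $B_0$-action bounded below. Otherwise x would be periodic, or equivalent to its whole forward orbit, and would lie in some $K_i$. So the time $T_E$ that a curve spends in E is at most $C(1+I_{B_0})$. Since $I_{B_0}\le 2I_B+\|Y\|_\infty^2T_E$, for small Y we get

$$T_E\le C(1+I_B).$$

For Y′ ∈ 𝒴(E) and curves of bounded action, it follows that

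$$I_{B+sY'}(\gamma)=I_B(\gamma)-s\int\langle\xi,Y'\rangle\,dt+\frac{s^2}4\int|Y'|^2dt$$

has coefficients bounded in terms of $\|Y'\|_\infty$. Hence V is continuous in B and semiconcave along lines.

By continuity, cheap loops through a point of $K_i$ avoid E for B as they do for $B_0$, so the classes are unchanged. Orbits of B have finite $B_0$-action, so they approach these classes. Thus Assumption A persists, and (2.1.1) gives the continuity of W.

Take a dense sequence $(Y_m)$ in 𝒴(E). The jump at s = 0 of the derivative of $s\mapsto V_{B+sY_m}(K_i,K_j)$ is upper semicontinuous in B, by semiconcavity. On each line in the direction $Y_m$, it vanishes off a countable set. So all these derivatives exist for a residual set of B.

For such B, every connection from $K_i$ to $K_j$ gives the same value of $\int\langle\xi,Y_m\rangle dt$, namely minus the derivative. These connections therefore define the same vector measure ξ dt on the interior of E. Disjoint curves cannot carry the same nonzero measure. □

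3.2. THEOREM. *Let N ≥ 2, and let $B_0$ satisfy Assumption A with nonconstant W. There is a closed ball E such that, for a residual set of small Y ∈ 𝒴(E), the field B₀ + Y satisfies Assumption A and:*

1. *W is not C¹;*
2. *$B^*_\beta$ has no uniformly convergent subsequence as β → ∞;*
3. *$\|\beta^{-1}\Delta\log p\|_\infty\to\infty$.*

PROOF. The quasipotential of $B_0$ is constant on each class. If it were locally constant off the classes, it would take countably many values and be constant. So it is nonconstant on some closed ball E disjoint from the classes, and this persists for small Y.

Take Y as in Lemma 3.1, and suppose that W is C¹. Through every point passes a complete integral curve of the continuous field B + 2∇W. Along it $\dot W=|\nabla W|^2$, so it is calibrated and, by (W1), is a connection. The nonempty open set {∇W ≠ 0} ∩ int E is then covered by finitely many smooth curves. This is impossible for N ≥ 2, which proves (1), and (2) follows.

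If Δφ were bounded along a sequence, Hess φ would be bounded by Lemma 2.1.2. This contradicts (1) and proves (3). □

3.3. REMARK. By (W3), $B^*_\beta\to-B-2\nabla W$ wherever W is differentiable, hence almost everywhere. The limit predicted by Deuschel and Mazza is correct in this weaker sense.

## 4. The true spectrum

Let B be gradient-like. If DB(o) has eigenvalues $\nu_1,\dots,\nu_N$, consider the numbers

$$-\sum_{\operatorname{Re}\nu_j<0}m_j\nu_j+\sum_{\operatorname{Re}\nu_j>0}(m_j+1)\nu_j,\qquad m\in\{0,1,\dots\}^N.$$

Let R be the multiset of all these numbers, over all zeros o. Let $r_1\le r_2\le\cdots$ be their real parts, so that $r_n=0<r_{n+1}$. Summing geometric series gives

$$\sum_{z\in R}e^{-tz}=\sum_o|\det(I-e^{tDB(o)})|^{-1},\qquad t>0. \tag{4.1}$$

4.2. THEOREM. *Let B be gradient-like. In each half-plane Re z < A whose boundary misses R, the numbers $\lambda_k(\beta)/\beta$ converge to R with multiplicities. In particular, $\operatorname{Re}\lambda_k(\beta)/\beta\to r_k$ for every k.*

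PROOF. Put $z_k=\varepsilon\lambda_k$.

*Step 1: a lower bound.* By (2.2.1), in L²(dx),

$$\operatorname{Re}\langle-e^{-G/\varepsilon}\varepsilon L_\beta e^{G/\varepsilon}u,u\rangle\ge\varepsilon\|\nabla u\|^2+\frac c\varepsilon\int d^2|u|^2-C\|u\|^2 .$$

For A ≥ 1, the set {d² ≤ CεA} is covered with bounded overlap by $CA^N$ balls of radius $c\sqrt{\varepsilon/A}$. The Poincaré inequality on these balls shows that the form on the right has at most $CA^N$ eigenvalues below A. Taking the trace on an invariant subspace for $z_1,\dots,z_k$ and using Ky Fan's principle, we obtain

$$\operatorname{Re}z_k\ge ck^{1/N}-C. \tag{4.3}$$

*Step 2: the trace.* Let $q_t$ be the kernel of $e^{t\varepsilon L_\beta}$. Fix t and put s = t/2. Nash's inequality gives $q_s\le C\varepsilon^{-N/2}$, since the drift enters the energy estimate only through div B.

The mass of $q_s(x,\cdot)$ at distance more than r from $\Phi_sx$ is at most $Ce^{-cr^2/\varepsilon}$. The same holds for $q_s(\cdot,x)$ and $\Phi_{-s}x$, by the Feynman–Kac formula. Hyperbolicity and the absence of periodic orbits give $\operatorname{dist}(\Phi_sx,\Phi_{-s}x)\ge c\,d(x)$. Splitting the Chapman–Kolmogorov integral accordingly yields

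$$q_t(x,x)\le C\varepsilon^{-N/2}e^{-c\,d(x)^2/\varepsilon}.$$

In the coordinates $x=\exp_o(\sqrt\varepsilon\,y)$, the generator converges locally smoothly to Δ + DB(o)y·∇. By interior parabolic regularity, the rescaled kernels converge locally uniformly to the Gaussian kernel with mean $e^{tDB(o)}y$. Lidskii's theorem, dominated convergence and (4.1) now give

$$\sum_ke^{-tz_k}=\int q_t(x,x)\,dx\ \longrightarrow\ \sum_{z\in R}e^{-tz},\qquad t>0 .$$

*Step 3: identification.* By (4.3), these series converge uniformly in ε and locally uniformly in t. Pass to a subsequence along which all real and imaginary parts have limits, possibly infinite. Integrate against a test function of t. By the Riemann–Lebesgue lemma, only the convergent $z_k$ contribute in the limit. Uniqueness of Dirichlet series shows that their limits form R.

The sum over the remaining $z_k$ therefore tends to 0. Suppose that one of them, $z_j$, has bounded real part. Multiply that sum by $e^{it\operatorname{Im}z_j}$ and repeat the argument. We obtain a nonempty Dirichlet series with positive coefficients that vanishes identically, which is impossible. □

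## 5. The symmetrized spectrum

**5.1. Plateaus.** In this section B is gradient-like and satisfies:

- **(D)** W(o′) < W(o) whenever a nonconstant orbit of B runs from o to o′.

Let $M_o$ be the unstable manifold of the zero o, and put

$$Z_o=\{x\in M_o:\ W(x)=W(o)\}.$$

Since W does not increase along orbits, $Z_o$ is backward invariant. It is compact in $M_o$, for otherwise it would contain a complete nonconstant orbit, contrary to (D).

Call $x\in Z_o$ *inner* if $\Phi_tx\in Z_o$ for some t > 0, and *terminal* otherwise. If o is unstable, that is, not a sink, its *plateau* $D_o$ is the interior of $Z_o$ in $M_o$.

An *optimal curve* for o is a nonconstant calibrated curve on ℝ that tends to o as t → ∞. By (D), its momentum never vanishes, so W < W(o) along it. A sink has no optimal curve, because the stable manifold of (o,0) then lies in the zero section.

5.1.1. DEFINITION. An unstable zero o is *regular* if:

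- **(R1)** DB(o) has a simple real eigenvalue α > 0, and |Re ν| > α for all its other eigenvalues ν;
- **(R2)** every optimal curve for o satisfies $\liminf_{t\to\infty}e^{\alpha t}\operatorname{dist}(\gamma_t,o)>0$.

Condition (R2) says that optimal curves arrive at the slowest rate available.

Let o be regular, let Λ be the sum of the unstable eigenvalues of DB(o), and put κ = Λ/α ≥ 1. Up to constant factors, $M_o$ carries a unique smooth function ψ with Bψ = αψ and dψ(o) ≠ 0. It also carries a unique smooth positive measure $m_o$ with respect to which B has divergence Λ. Both are obtained by transport from o. The measure

$$\rho_o=|\psi|^{-\kappa}\,m_o \tag{5.1.2}$$

is flow invariant. On $L^2(D_o,\rho_o)$ consider the form $\int|\nabla u|^2d\rho_o$, with the induced metric, closed from $C_c^\infty(D_o)$. Let $\mu_1\le\mu_2\le\cdots$ be the min–max values of the direct sum of these forms. If all plateaus are empty, put $\mu_k=\infty$.

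5.1.3. THEOREM. *Let B be gradient-like with n sinks, and assume (D).*

1. *Suppose that all unstable zeros are regular. Then the plateau forms have discrete, strictly positive spectrum, $\tilde\lambda_k(\beta)\to0$ for k ≤ n, and*
$$\lim_{\beta\to\infty}\tilde\lambda_{n+k}(\beta)=\mu_k,\qquad k\ge1 .$$
2. *If at least one regular zero has a nonempty plateau, then $\limsup_{\beta\to\infty}\tilde\lambda_k(\beta)<\infty$ for every k.*

**5.2. Monotonicity of the prefactor.** Fix a zero o that is regular or a sink. Fix also a compact backward invariant disc in $M_o$ containing $Z_o$ in its interior.

5.2.1. LEMMA. *Near this disc there is a smooth U ≥ 0 with H(x,dU) = 0 that vanishes on $M_o$ and has positive definite Hessian transversally. The field b = −B − 2∇U has a sink at o. The eigenvalues of Db(o) are the stable eigenvalues of DB(o) and the negatives of the unstable ones.*

PROOF. The unstable manifold of the hyperbolic point (o,0) is Lagrangian, lies in {H = 0}, and contains $M_o\times\{0\}$. Along the zero section the linearized equations are

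$$\dot v=\nabla_vB+2\eta,\qquad\dot\eta=-(\nabla B)^T\eta .$$

Solutions that decay as t → −∞ satisfy $\langle v,\eta\rangle=2\int_{-\infty}^t|\eta|^2$. So near the disc the unstable manifold is a graph of the form dU, and Hess U ≥ 0 on the disc, with kernel $TM_o$. The flow on this graph projects to that of −b. □

On the basin of o for b, which contains the disc, define a > 0 by

$$\langle b,\nabla\log a\rangle=\Delta U+\operatorname{div}B-\Lambda .$$

Here Λ = 0 for a sink. The right side vanishes at o, so integration along b gives a smooth solution. Writing $p=a\,e^{-U/\varepsilon}h$, we find

$$\varepsilon\Delta h+\langle b_\varepsilon,\nabla h\rangle=\Lambda_\varepsilon h,\qquad b_\varepsilon=b+2\varepsilon\nabla\log a,\quad\Lambda_\varepsilon=\Lambda-\varepsilon\frac{\Delta a}{a}. \tag{5.2.2}$$

Moreover, ε log h → U − W.

Let o be regular. We extend ψ to the basin so that ⟨b,∇ψ⟩ = −αψ. The extension is the limit of $e^{\alpha t}$ times the leading linear coordinate along the flow of b. This limit exists smoothly, because the nonlinear terms are $O(e^{-2\alpha t})$. Let e be the leading eigenvector of Db(o), normalized by dψ(e) = 1.

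In the variables x and ω = dU − ξ, the time-reversed Hamiltonian equations are

$$\dot x=b+2\omega,\qquad\dot\omega=-(\nabla b)^T\omega .$$

Their weakest unstable eigenvalue at (o,0) is α. Its eigenvector is ω = dψ(o), $x=2(\alpha-Db(o))^{-1}\nabla\psi(o)$, and it satisfies dψ(x) > 0.

The *tail* of an optimal curve is the part after its last visit to a fixed small sphere about o. The tails form a compact family, and by (R2) none lies in the strong stable manifold. They are therefore uniformly tangent to plus or minus the eigenvector above. This gives each optimal curve a *sign*. Near o, on a tail of sign ±, we have ±ψ > 0, and the direction of ω is close to that of ±dψ(o).

5.2.3. PROPOSITION. *If o is a sink, then |d log h| ≤ Cε near o.*

*If o is regular, optimal curves exist. Near $Z_o$ there is then a decomposition $h=h_++h_-$ into smooth nonnegative functions with the following properties.*

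1. *If no optimal curve has sign ±, then $h_\pm=0$. At points near o on a tail of sign ±, we have $h_\pm/h\to1$.*
2. *Let $x_0$ be inner, and let $v_0\in T_{x_0}M$ satisfy $d\psi(v_0)>0$. Then, for small ε, on a fixed neighborhood of $(x_0,v_0)$ in TM,*
$$\pm\,dh_\pm(v)\ge-C\varepsilon h .$$

PROOF. Write $O_r$ for the ball of radius r about o. Suppose first that o is regular and has optimal curves.

*Step 1: the decomposition.* Use an orthonormal frame whose connection form vanishes at o. Write $v=v_1e+v'$ with $v'\in\ker d\psi(o)$. Choose a norm in which $e^{tDb(o)}$ contracts v′ at a rate larger than α, and set

$$\mathcal K_j=\{|v'|\le jv_1\},\qquad j=1,2 .$$

Take r so small that on tails of sign ± in $\bar O_{2r}$ we have ±ψ > 0, and ±ω > 0 on $\mathcal K_2\setminus\{0\}$.

Let $\Sigma_\pm\subset\{\pm\psi>0\}$ be a small closed neighborhood of the points of these tails on $\partial O_{2r}$. Since W < W(o) at those points, we can take $\Sigma_\pm$ disjoint from $Z_o\cup\bar O_r$. Let $\theta_\pm(x)$ be the probability that X*, started at x, first hits $\Sigma_+\cup\Sigma_-$ in $\Sigma_\pm$. Then $h_\pm=\theta_\pm h$ solves (5.2.2) off these sets. By Lemma 2.1.4, $\theta_\mp\le e^{-c/\varepsilon}$ near each point of a tail of sign ± in $O_{2r}$. This proves (1).

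Put

$$\zeta_\pm=h^{-1}dh_\pm=\theta_\pm\,d\log h+d\theta_\pm .$$

The drift of X* is bounded. Interior estimates at scale ε therefore bound $|d\theta_\pm|$ by C/ε times the oscillation of $\theta_\pm$ on a ball of radius ε. In particular, $|\zeta_\pm|\le C/\varepsilon$ away from $\Sigma_+\cup\Sigma_-$.

Let Γ be the set of tail points on $\partial O_r$. Near Γ, the form ε d log h is close to ω, by (W2) and (W3). Hence, on a δ-neighborhood of Γ,

$$\pm\zeta_\pm(v)\ge-e^{-c/\varepsilon}|v|,\qquad v\in\mathcal K_2. \tag{5.2.4}$$

*Step 2: the exit point.* Let τ be the exit time of X* from $O_r$. We claim that, for starting points in a sufficiently small ball $O_{r'}$, the event

$$\{\tau\le1/\varepsilon,\ \operatorname{dist}(X^*_\tau,\Gamma)>\delta\}$$

is negligible.

A calibrated curve that starts on $\partial O_r$ and stays forever in $\bar O_r$ is part of a tail. By compactness, one that starts close enough to $\partial O_r$ and stays close enough to $\bar O_r$ for a long time T starts within δ/2 of Γ.

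By Lemma 2.1.4 and the Markov property, we may assume that X* follows a reversed calibrated curve on each interval [j, j+T+1] with integer j ≤ 1/ε. Calibrated curves have speed |B|, so τ > T when r′ is small. The preceding remark, applied on [τ−T, τ], proves the claim.

*Step 3: the estimate near o.* As in the derivative formula of Elworthy and Li (1994), let $v_t$ solve the covariant equation

$$Dv_t=(\nabla_{v_t}b_\varepsilon-\varepsilon\operatorname{Ric}v_t)\,dt$$

along X*. Differentiating (5.2.2) for $h_\pm$ and using $B^*_\beta=b_\varepsilon+2\varepsilon\nabla\log h$ gives

$$(\varepsilon\operatorname{tr}\nabla^2+\nabla_{B^*_\beta})\zeta_\pm+\zeta_\pm\circ(\nabla b_\varepsilon-\varepsilon\operatorname{Ric})=\theta_\pm\,d\Lambda_\varepsilon .$$

Thus

$$\zeta_\pm(v_t)-\int_0^t\theta_\pm\,d\Lambda_\varepsilon(v_s)\,ds \tag{5.2.5}$$

is a local martingale. Note that $d\Lambda_\varepsilon=O(\varepsilon)$.

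In our frame, up to time τ, v solves a linear Itô equation with drift matrix Db(o) + O(r) + O(ε) and noise coefficients $O(\sqrt\varepsilon)$. Its propagators over unit intervals have uniformly bounded moments.

Call a unit interval *bad* if, before τ, its propagator deviates from $e^{sDb(o)}$ by more than a small fixed $\delta_0$. The constant $\delta_0$ depends only on Db(o), and we take r small in terms of it. Each interval is then bad with negligible probability. Before the first bad interval, a unit vector $v_0\in\mathcal K_1$ stays in $\mathcal K_1$ at integer times and in $\mathcal K_2$ at all times, and $|v_t|\le Ce^{-ct}$.

Stop (5.2.5) at the minimum σ of τ, 1/ε and the end of the first bad interval. Both $|v_\sigma|$ and $\int_0^\sigma|v_s|ds$ are bounded in L². The integral term therefore contributes O(ε). Since $|\zeta_\pm|\le C/\varepsilon$, the negligible events contribute an exponentially small amount. So does the event σ = 1/ε, by the decay of v. In all other cases (5.2.4) applies. Hence

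$$\pm\zeta_\pm(v)\ge-C\varepsilon|v|\quad\text{on }O_{r'},\qquad v\in\mathcal K_1. \tag{5.2.6}$$

*Step 4: transport.* The linearized flow of b multiplies dψ(v) by $e^{-\alpha t}$ and contracts the other components faster. At some time T it therefore carries $(x_0,v_0)$ to a point of $O_{r'}$ and a vector interior to $\mathcal K_1$.

Since $x_0$ is inner, $D^+W=\{0\}$ along its backward orbit. Start near $(x_0,v_0)$. By Lemma 2.1.4 and (W3), outside a negligible event $(X^*_t,v_t)$ stays close to this deterministic motion on [0,T]. Stop (5.2.5) at T, or on leaving a thin tube about the orbit, and apply (5.2.6). This proves (2).

Finally, suppose that o has no optimal curve, and take $\theta_+=1$. By Step 2, τ ≤ 1/ε is negligible. Step 3, which now needs no cones, gives |d log h| ≤ Cε near o. This is the assertion for sinks. It also gives h/h(o) → 1, so (5.2.2) forces Λ = 0. Hence a regular zero has optimal curves. □

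**5.3. The density on a plateau.** Let o be regular. Choose the sign of ψ so that some optimal curve is positive.

5.3.1. PROPOSITION.

1. *The plateau $D_o$ is nonempty if and only if all optimal curves are positive. It is connected and consists of the inner points with ψ < 0. All other inner points lie in {ψ = 0}.*
2. *There are constants $c_\varepsilon$ such that $\log(h/c_\varepsilon)$ is uniformly bounded and uniformly Lipschitz on a neighborhood in M of each compact subset of $D_o$. On $D_o$ it converges to −κ log|ψ|.*
3. *In {ψ < 0}, the boundary of $D_o$ is locally a Lipschitz graph uniformly transverse to B.*

PROOF. Suppose that an inner point has ψ > 0. Its backward orbit lies in $Z_o$ and approaches o from the direction e. Take x on this orbit near o, and y much closer to o on a positive tail. The segment from y to x lies in $O_{r'}$, with direction in $\mathcal K_1$.

Let $\bar h$ be the maximum of h on this segment. Integrating (5.2.6) gives

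$$\bar h\le h_+(x)+h_-(y)+C\varepsilon\bar h,\qquad h_+(y)\le h_+(x)+C\varepsilon\bar h .$$

Since $h_+(y)/h(y)\to1$, it follows that h(y) ≤ Ch(x). However,

$$\varepsilon\log\frac{h(y)}{h(x)}\to U(y)+W(o)-W(y)>0 .$$

So no inner point has ψ > 0. If negative optimal curves exist, then likewise no inner point has ψ < 0, and $D_o$ is empty.

From now on let all optimal curves be positive, so that $h=h_+$. Take x in a small open sector of $M_o$ about the direction −e. Integrating (5.2.6) from x to o gives W(x) ≥ W(o). So this sector lies in $D_o$.

Let $x_0$ be inner with $\psi(x_0)<0$. By (5.2.2) and Lemma 2.1.2, d log h(b) ≤ C. Since dψ(b) = α|ψ| > 0, Proposition 5.2.3 gives

$$d\log h(b\pm\delta w)\ge-C\varepsilon$$

near $x_0$, for a small δ and all unit vectors w. These inequalities bound |d log h| near $x_0$. It follows that

$$W=W(o)+U\quad\text{near }x_0, \tag{5.3.2}$$

so $x_0\in D_o$. Conversely, inter points of $Z_o$ in $M_o$ cannot have ψ = 0, since nearby points with ψ > 0 would be inner. Every backward orbit in $D_o$ enters the sector, so $D_o$ is connected. This proves (1).

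Let ℓ be a subsequential limit of $\log(h/h(x_0))$. Passing to the limit in (5.2.2) in the sense of distributions gives dℓ(b) = Λ. By Proposition 5.2.3, on $D_o$ the function ℓ is nondecreasing in every direction with dψ > 0. So its differential along $D_o$ is a multiple of dψ, and must equal −κ dψ/ψ. This proves (2).

For (3), let $x_0\in\partial D_o$ with $\psi(x_0)<0$. Then $\Phi_{-1}x_0\in D_o$. A calibrated curve that ends near $x_0$ with small momentum passes near $\Phi_{-1}x_0$. By (5.3.2), it lies on the invariant graph of dU. Its final momentum therefore vanishes if its endpoint is in $M_o$.

Thus, at points of $M_o$ near $x_0$, each final momentum satisfies ξ = 0 or |ξ| ≥ c. Since ⟨B,ξ⟩ = −|ξ|², we get ⟨w,ξ⟩ ≤ 0 whenever |w − B| ≤ c. By (W2), W is nonincreasing on $M_o$ in a cone of directions about B. So $Z_o$ is locally stable under the opposite cone, which proves (3). □

**5.4. Proof of Theorem 5.1.3.** By the Morse–Bott lemma, there are tubular coordinates (y,z) near $Z_o$, with $y\in M_o$, fibers normal to $M_o$, and U = |z|². Let $g_\varepsilon$ be the probability measure proportional to $e^{-|z|^2/\varepsilon}dz$ on a small ball. Near compact subsets of $D_o$, Proposition 5.3.1 gives

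$$d\pi=c'_\varepsilon\,w_\varepsilon(y,z)\,g_\varepsilon(dz)\,\rho_o(dy). \tag{5.4.1}$$

Here $\log w_\varepsilon$ is uniformly bounded and Lipschitz, and $w_\varepsilon(y,0)\to w(y)$, where w extends smoothly and positively to o. Stationarity of π shows that $w\rho_o$ is flow invariant. So w is constant along orbits in $D_o$ and equals w(o). We normalize it to 1.

*Upper bound.* Extend functions in $C_c^\infty(D_o)$ as constants in z, and cut them off at a small fixed |z|. By (5.4.1), their norms and energies, divided by $c'_\varepsilon$, converge to those for $\rho_o$. Near a sink, p is comparable to a multiple of $e^{-U/\varepsilon}$, so a cutoff function has exponentially small Rayleigh quotient. Test functions for different zeros have disjoint supports. The min–max principle gives part (2) and the upper bounds in part (1).

*Lower bound.* Let $f=f_\varepsilon$ satisfy $\int(f^2+|\nabla f|^2)\,d\pi\le C$. Pass to a subsequence along which f²π converges weakly to a measure m.

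*Step 1: m is carried by $\bigcup_oZ_o$.* Multiply (2.1.3) by χf², with χ ≥ 0 smooth, and integrate by parts. This gives

$$\int f^2B\chi\,d\pi+\frac1\varepsilon\int\chi|\nabla\varphi|^2f^2d\pi\le C\Big(\int\chi^2f^2d\pi\Big)^{1/2}. \tag{5.4.2}$$

With χ = 1, (W3) shows that m is carried by the set where $0\in D^+W(x)$. Now 0 is an extreme point of the ball {H(x,·) ≤ 0}. By (W2), at such a point x it is itself a final momentum. So W is constant on the backward orbit of x, and x lies in some $Z_o$.

*Step 2: m is carried by the sinks and the plateaus.* Suppose that a finite measure m′ and a field Y, with flow $Y_t$, satisfy $\int Y\chi\,dm'\le C\|\chi\|_\infty$ for all smooth χ ≥ 0 supported in some open set. Integrating along the flow gives

$$m'(A)\le m'(Y_tA)+Ct \tag{5.4.3}$$

for compact subsets A of that set and small t > 0.

By (5.4.2), this applies to m and B. The forward images of terminal points lie outside $\bigcup_oZ_o$. So the terminal points have no mass.

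Near an inner point with ψ = 0, choose a coordinate field Y in the y variables with Yψ > 0. Then YU = 0, and Proposition 5.2.3 gives

$$\operatorname{div}(\pm\theta_\pm pY)\ge-Cp .$$

The same integration by parts shows that (5.4.3) holds for ±Y and the weak limit $m_\pm$ of $\theta_\pm f^2\pi$. The translates of {ψ = 0} are disjoint, so all but countably many have no mass. Thus $m=m_++m_-$ does not charge {ψ = 0} near this point. Proposition 5.3.1(1) completes the step.

*Step 3: the limit function.* The measure $g_\varepsilon$ has Poincaré constant O(ε). By (5.4.1), f is locally close in L²(π) to its fiber average, and

$$u_\varepsilon(y)=\sqrt{c'_\varepsilon}\int f(y,z)\,g_\varepsilon(dz)$$

is bounded in $H^1_{\rm loc}(D_o)$. A subsequence converges in $L^2_{\rm loc}$ to a function $u_o$, and $m=u_o^2\rho_o$ on $D_o$. At a sink, the same argument gives a number $u_o$ with $m(\{o\})=u_o^2$. By Step 2 and lower semicontinuity,

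$$\lim\int f^2d\pi=\sum_{\rm sinks}u_o^2+\sum_{\rm unstable}\int u_o^2\,d\rho_o,\qquad\liminf\int|\nabla f|^2d\pi\ge\sum_{\rm unstable}\int|\nabla u_o|^2d\rho_o. \tag{5.4.4}$$

*Step 4: the boundary condition.* Pass to the limit in (5.4.2), with χ supported near a boundary point in {ψ < 0}. The Gauss–Green formula, the invariance of $\rho_o$ and Proposition 5.3.1(3) give

$$\int_{\partial D_o}\chi\,u_o^2\le C\Big(\int\chi^2u_o^2\,d\rho_o\Big)^{1/2}.$$

Shrinking the support of χ toward the boundary shows that the trace of $u_o$ vanishes. So its extension by zero is in $H^1(\rho_o)$ on $M_o\cap\{\psi<0\}$.

Since κ ≥ 1 and $u_o\in L^2(\rho_o)$, this extension tends to 0 at ψ = 0 along almost every transverse line. The one-dimensional Hardy inequality $\int u^2s^{-\kappa-2}ds\le C\int u'^2s^{-\kappa}ds$ then yields

$$\int u_o^2\,\psi^{-2}\,d\rho_o\le C\int(u_o^2+|\nabla u_o|^2)\,d\rho_o. \tag{5.4.5}$$

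We can therefore cut $u_o$ off near {ψ = 0} with an error that tends to 0 in form norm. What remains has zero trace on a Lipschitz boundary. Hence $u_o$ lies in the closure of $C_c^\infty(D_o)$.

Inequality (5.4.5) holds on the whole form domain. With Rellich's theorem, it shows that the plateau spectrum is discrete. Nonzero constants are not in the domain, so the spectrum is positive.

*Conclusion.* Suppose that $\tilde\lambda_k$ has a finite limit along some sequence. Apply Steps 1–4 to the first k orthonormal eigenfunctions and their linear combinations. The map $f\mapsto(u_o)$ is linear. By (5.4.4), its image is a k-dimensional space on which the Rayleigh quotient is at most $\lim\tilde\lambda_k$. The limiting form has eigenvalues 0, with multiplicity n, and then $\mu_1,\mu_2,\dots$. The min–max principle gives the lower bounds. □

## 6. Examples

6.1. EXAMPLE (The circle). Let B have exactly two zeros on the circle, both hyperbolic: a source at 0 and a sink at s. Suppose that ∮B > 0. All the hypotheses of Theorem 5.1.3 hold, and W = V(s,·).

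The plateau is the interval (0,l), where l < s is determined by $\int_0^lB=\oint B$, and ρ = dx/B. The $\mu_k$ are the eigenvalues of

$$-B\,(u'/B)'=\mu u,\qquad u(0)=u(l)=0 .$$

If B is linear on [0,l], then $\mu_k=(j_{1,k}/l)^2$, where $j_{1,k}$ is the kth positive zero of the Bessel function $J_1$. The true gap is asymptotic to β min(B′(0), |B′(s)|), while the symmetrized gap tends to $\mu_1$.

In higher dimensions, plateaus are created by generic perturbations of the symmetric case.

6.2. THEOREM. *Let N ≥ 2 and $B_0=-\nabla F$, with F a Morse function. Some $C^\infty$ neighborhood of $B_0$ has an open dense subset in which:*

1. *B is gradient-like and satisfies (D);*
2. *every zero continuing a zero of $B_0$ that satisfies (R1) is regular;*
3. *every source among these zeros has a nonempty plateau.*

PROOF. *Step 1: openness.* For B near $B_0$, the composition of F with a diffeomorphism close to the identity is a Lyapunov function, and (2.2.2) holds with uniform constants.

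In any curve, we can replace the part between the first and last visits to the δ-ball about each zero by a segment, at cost O(δ). By (2.2.2), nearly minimizing curves then have duration O(δ⁻²). So V and W are continuous in B. Since $W_{B_0}=F-\min F$, and every orbit joining two zeros lowers F by a fixed amount, (D) holds near $B_0$.

Limits of tails are tails, and local strong stable manifolds depend continuously on B. So regularity is an open condition, as is regularity with all optimal curves of one sign. It remains to prove density, one zero o at a time.

*Step 2: regularity.* Apply Lemma 3.1 to an annulus about o. After a small perturbation, only finitely many connections with nonzero momentum end at o. Every optimal curve is such a connection.

Put S = V(·,o). By (2.2.2), minimizers from points near o stay near o, so they lie on the local stable manifold of (o,0). As in Lemma 5.2.1, this manifold is a graph, here that of −dS. Thus S is smooth near o, and the minimizers follow the field B − 2∇S, which has a sink at o. Let ψ* be the analogue of ψ for this field. Condition (R2) fails exactly on the tails contained in {ψ* = 0}.

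Along a connection in {ψ* = 0} with nonzero momentum, dS and dψ* are independent. Indeed, the velocity annihilates dψ*, whereas $\dot S=-|\xi|^2$. Choose a small field Y, supported near one point of each such connection and away from the others, such that dS(Y) = 0 and dψ*(Y) ≥ 0, with strict inequality at those points. Take its support in a small invariant neighborhood of o.

Adding Y to B does not change H(x,−dS), so it does not change S. The connections are unchanged until they enter the neighborhood, and there they follow B + Y − 2∇S. Along those that lay in {ψ* = 0}, the quantity $e^{\alpha t}\psi^*$ is now nondecreasing and becomes positive. So (R2) holds.

*Step 3: sources.* Let o be a source. We first show that, for B near $B_0$, the values of W at the sinks do not depend on B in a small ball about o.

For $B_0$, the action of a curve is at least the total ascent of F along it. Let $E_{jk}$ be the minimax height between the sinks j and k. A curve from j to k costs at least $E_{jk}-F(j)$. If it passes through o, it costs at least $E_{jk}-F(j)+c$, because rerouting it along a small level sphere about o lowers its ascent by c. This uses N ≥ 2.

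On the other hand, the minimum of $\sum(E_{jk}-F(j))$ over directed spanning trees is attained by the action. To see this, join the sinks by broken gradient lines through the saddles at which sublevel components merge. So minimal trees avoid o with a positive margin. By continuity, they avoid a fixed ball about o for all B near $B_0$, which proves the claim.

Now suppose that o is regular, and take a positive optimal curve. Choose Y supported in a tiny ball about a point of its tail, close to o, with $\int\langle\xi,Y\rangle dt>0$. Let W′ correspond to B + sY for small s > 0, and put $w_0=\min_{\operatorname{supp}Y}W$. The claim and (2.1.1) give

$$\min(W',w_0)=\min(W,w_0).$$

Following the chosen curve shows that W′(o) < W(o).

An optimal curve for W′ comes from a zero o′ with $W'(o')<w_0$, because reaching a source from another zero costs a fixed amount. So W′(o′) = W(o′). If the curve missed supp Y, (W1) would give W′(o) ≥ W(o). Thus all the new optimal curves meet supp Y, and for small s they are all positive. Proposition 5.3.1 gives a nonempty plateau. □

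For generic F, condition (R1) holds at the global maximum. So for B as in Theorem 6.2, every $\tilde\lambda_k(\beta)$ is bounded, although $\tilde\lambda_{n+k}(\beta)\sim r_{n+k}\beta$ for $B_0$ itself.

On any M, we can arrange (R1) at all unstable critical points by composing F with a diffeomorphism that has suitable differentials there. Theorems 4.2, 5.1.3 and 6.2 then give, on an open dense set of fields near −∇F,

$$\lim_{\beta\to\infty}\frac{\operatorname{Re}\lambda_{n+k}(\beta)}{\beta\,\tilde\lambda_{n+k}(\beta)}=\frac{r_{n+k}}{\mu_k}\in(0,\infty),\qquad k\ge1 .$$

## Appendix

PROOF OF LEMMA 2.1.2. We apply Bernstein's method to

$$\varepsilon\Delta\varphi=|\nabla\varphi|^2+\langle B,\nabla\varphi\rangle-\varepsilon\operatorname{div}B. \tag{A.1}$$

At a maximum of w = |∇φ|², Bochner's formula and (A.1) give ε|Hess φ|² ≤ C(1+w). Also

$$w-C\sqrt w-C\le\varepsilon\Delta\varphi\le\varepsilon\sqrt N\,|\operatorname{Hess}\varphi| .$$

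These two inequalities bound w, and hence ε|Δφ|.

Let q ≥ 0 be the maximum of Hess φ(v,v) over all unit vectors v. Then ε|Hess φ| ≤ C(1+q). At the maximizing point, differentiate (A.1) twice in the maximizing direction v and commute the derivatives. There (∇Hess φ)(v,v) = 0 and (ΔHess φ)(v,v) ≤ 0. The term |∇φ|² contributes 2q². The remaining terms, including those involving curvature, are O(1+q). Thus 2q² ≤ C(1+q). □

## References

- Cannarsa, P. and Sinestrari, C. (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser.
- Dang, N. V. and Rivière, G. (2021). Pollicott–Ruelle spectrum and Witten Laplacians. *J. Eur. Math. Soc.* **23**.
- Deuschel, J.-D. and Mazza, C. (1994). L² convergence of time nonhomogeneous Markov processes: I. Spectral estimates. *Ann. Appl. Probab.* **4**.
- Dyatlov, S. and Zworski, M. (2015). Stochastic stability of Pollicott–Ruelle resonances. *Nonlinearity* **28**.
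- Elworthy, K. D. and Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* **125**.
- Faggionato, A. and Gabrielli, D. (2012). A representation formula for large deviations rate functionals of invariant measures on the one dimensional torus. *Ann. Inst. H. Poincaré Probab. Statist.* **48**.
- Fathi, A. (2008). *Weak KAM Theorem in Lagrangian Dynamics.* Lecture notes.
- Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer.
- Gaspard, P. (2002). Trace formula for noisy flows. *J. Statist. Phys.* **106**.
- Graham, R. and Tél, T. (1984). Existence of a potential for dissipative dynamical systems. *Phys. Rev. Lett.* **52**.
- Graham, R. and Tél, T. (1985). Weak-noise limit of Fokker–Planck models and nondifferentiable potentials for dissipative dynamical systems. *Phys. Rev. A* **31**.
- Hérau, F., Sjöstrand, J. and Stolk, C. (2005). Semiclassical analysis for the Kramers–Fokker–Planck equation. *Comm. Partial Differential Equations* **30**.
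- Le Peutrec, D. and Michel, L. (2020). Sharp spectral asymptotics for non-reversible metastable diffusion processes. *Probab. Math. Phys.* **1**. arXiv:1907.09166.
- Maier, R. S. and Stein, D. L. (1997). Limiting exit location distributions in the stochastic exit problem. *SIAM J. Appl. Math.* **57**.
- Mañé, R. (1996). Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity* **9**.
- Monmarché, P. (2023). Wasserstein contraction and Poincaré inequalities for elliptic diffusions at high temperature. arXiv:2201.07523.
- Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré Sect. A* **38**.
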